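# A Nearly Tight Lower Bound for Wasserstein Policy Optimization under Every Trust Region Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

With suitable Lagrangian multipliers, Wasserstein policy optimization (WPO) finds an $\varepsilon$-optimal policy in $O(H\log(H/\varepsilon))$ iterations, where $H=1/(1-\gamma)$. We ask how much can be gained by tuning the multipliers, the trust region radii or the metric on actions. In the worst case the gain is at most polylogarithmic, even on very small problems. We construct Markov decision processes with $O(\log^8H\cdot\log(H/\varepsilon))$ states on which every run of WPO from a given initial policy needs $\Omega(H\log(H/\varepsilon)/\log^7H)$ iterations. One instance works for all metrics, schedules and tie-breaking rules, even if these are chosen with full knowledge of the instance. In particular, no schedule makes WPO polynomial in the number of states and $\log H$. The bound also holds for policy iteration that switches any adaptively chosen number of largest-advantage states, and for Sinkhorn policy optimization with sufficiently weak entropic regularization.

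## 1 Introduction

Trust region methods limit how far a policy may move in one update (Schulman et al., 2015). Song et al. (2023) measure this movement by a Wasserstein distance and solve the resulting subproblem exactly. They prove that each WPO update contracts the optimality gap by the discount factor $\gamma$, up to an error proportional to the multiplier $\beta_k$. They also report that the multiplier schedule and the metric affect performance considerably. It is therefore natural to ask whether a well-tuned WPO has a much better rate.

There is a concrete reason to think that it might. With two actions, $\beta_k=0$ gives Howard's policy iteration, while the largest multiplier that permits a move gives the simplex method with Dantzig's rule. Each of these takes exponential time on some instances, but an instance that is hard for one can be easy for the other. For example, Howard's rule is exponential on deterministic problems (Zhong & Ye, 2026), where Dantzig's rule is strongly polynomial (Post & Ye, 2015). WPO can choose any point between the two rules at every iteration. With a hard trust region it can also make fractional switches.

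**Motivating Example:** Consider a state with two actions, and ignore discounting. The first action exits with value $E$. The second returns to the state with probability $1-p$ and otherwise collects $U>E$. Under the exiting policy, the second action has advantage only $p(U-E)$, although switching to it gains $U-E$. A large multiplier misses this switch, but one step with a small multiplier makes it. To slow down every schedule, we stretch the loop into a long ring that takes many steps to close. We then arrange that the steps which help to close it also drive a clock that reopens it.

Our contributions are as follows.

1. **Lower bound:** Every WPO run on our instance needs $\Omega(H/\log^7H)$ iterations, on average, per constant-factor reduction of the gap. Each such reduction costs only $O(\log^8H)$ states. This matches the upper bound of Song et al. (2023) in both $H$ and $\varepsilon$, up to a factor $\log^7H$.

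2. **Generality:** The bound covers every exact solution of the penalized and the constrained subproblems, including those that split probability mass. It holds for every cost matrix and every number $N\ge2$ of actions.

3. **Construction:** We build a binary counter that is correct under every sequence of switching thresholds. Its main component is a clock with many phases. The clock spreads the incentive to close a ring over many places and concentrates the incentive to reopen it at one place.

*Related work:* The upper bound of Song et al. (2023) follows an argument of Bhandari & Russo (2021). Terpin et al. (2022) stress that exact trust region solutions generally split mass, which is why we allow fractional switches.

The closest lower bound for arbitrary step sizes is due to Johnson et al. (2023, Theorem 4.2). They show that policy mirror descent cannot beat the rate $\gamma$ during the first $n$ iterations on an instance with $2n+1$ states, and they note that the situation beyond $n$ iterations is unknown. For WPO, our bound lasts for a number of iterations exponential in a power of the number of states.

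Exponential lower bounds for Howard's rule were given by Fearnley (2010), building on Friedmann (2009). They were extended to discounted problems by Hollanders et al. (2012) and to deterministic ones by Zhong & Ye (2026). For single switches, Disser & Mosis (2023) treat all combinations of three classical pivot rules, and Disser et al. (2025) treat ranking-based rules. Several of these bounds grow faster with the number of states than ours, but they do not cover arbitrary thresholds or fractional switches.

We borrow two ideas from this literature. A counter whose bits are slowly closing cycles comes from Friedmann and Fearnley. Ordering switches by scaling their advantages with small probabilities appears in Fearnley & Savani (2015) and Disser & Mosis (2023).

## 2 Background and Notations

**Markov Decision Process (MDP):** We consider finite MDPs with state space $\mathcal S$, actions $a_1,\dots,a_N$, rewards in $[0,1]$, discount factor $\gamma$, and an initial distribution $\upsilon$ of full support. We write $V^\pi,Q^\pi,A^\pi$ for the value, action-value and advantage functions, and $\rho^\pi_\upsilon$ for the unnormalized discounted visitation frequencies. Let $J(\pi)=\mathbb E_{x\sim\upsilon}V^\pi(x)$. Optimal values are $V^\star$ and $J^\star$.

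**Wasserstein Distance:** A cost matrix $D$ is symmetric, zero on the diagonal and positive elsewhere. The distance $d_{\mathrm W}$ between two action distributions is the least expected cost of a coupling of them.

**Wasserstein Policy Optimization (WPO):** Put
$$\mathcal L_k(\pi)=\sum_x\rho^{\pi_k}_\upsilon(x)\sum_a\pi(a|x)A^{\pi_k}(x,a),\qquad \mathcal W_k(\pi)=\sum_x\rho^{\pi_k}_\upsilon(x)\,d_{\mathrm W}(\pi(\cdot|x),\pi_k(\cdot|x)).$$
A *WPO run* is a sequence of policies in which each $\pi_{k+1}$ solves one of
$$\max_\pi\{\mathcal L_k(\pi):\mathcal W_k(\pi)\le\delta_k\},\qquad\max_\pi\{\mathcal L_k(\pi)-\beta_k\mathcal W_k(\pi)\}\tag{1}$$
for some $\delta_k\ge0$ or $\beta_k\ge0$. We place no restriction on how the parameters or the maximizers are selected. For the penalized problem, Song et al. (2023, Theorem 5) prove
$$\|V^\star-V^{\pi_{k+1}}\|_\infty\le\gamma\|V^\star-V^{\pi_k}\|_\infty+\beta_k\|D\|_\infty.\tag{2}$$
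Hence $\beta_k=\varepsilon/(2H\|D\|_\infty)$ reaches accuracy $\varepsilon$ within $\lceil H\ln(2H/\varepsilon)\rceil$ iterations.

**Sinkhorn Policy Optimization (SPO):** Given $\beta_k,\lambda_k>0$, SPO sends the mass of $a_j$ at state $x$ to $a_i$ with probability proportional to $\exp(\lambda_kA^{\pi_k}(x,a_i)/\beta_k-\lambda_kD_{ij})$.

## 3 WPO as a Threshold Rule

We describe our instance by its Bellman equations. Fix $\omega<1$. A *network* is a finite set of states, each with two *options* $i\in\{0,1\}$ whose values are
$$Q_i(x)=\zeta_i(x)+\sum_yw_i(x,y)V(y),\qquad w_i\ge0,\qquad\frac{|\zeta_i(x)|}4+\sum_yw_i(x,y)\le\omega.\tag{3}$$
A policy assigns a probability $f(x)$ to option 1. Its value $V$ is the unique solution of $V=(1-f)Q_0+fQ_1$. We write $\Delta=Q_1-Q_0$. When we give only one formula for a state, its two options coincide.

For $\gamma\ge\omega$, a network defines an MDP as follows.

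- Add absorbing states $+,\circ,-$, with rewards $1,\frac12,0$ under every action.
- At a network state $x$, action $a_{i+1}$, $i\in\{0,1\}$, pays $\frac12$. It moves to $y$ with probability $w_i(x,y)/\gamma$, and to the absorbing state $\operatorname{sign}\zeta_i(x)$ with probability $|\zeta_i(x)|/(4\gamma)$. Otherwise it moves to $\circ$.
- At a network state, actions $a_3,\dots,a_N$ pay $0$ and move to $-$.

Substitution in the Bellman equation shows that a policy supported on $a_1,a_2$ has
$$V^\pi(x)=\frac H2+\frac H8V(x).\tag{4}$$

*Step $k$* is the update from time $k$ to time $k+1$. The next lemma contains all that we use about WPO. Its proof is in Appendix A.

**Lemma 1. (Threshold form)** *Suppose $\pi_0$ is supported on $a_1,a_2$ at network states. Then so is every iterate of a WPO run. For each step $k$ there is $\theta_k\ge0$ such that, at every network state,*
$$\Delta_k>\theta_k\Rightarrow f_{k+1}=1,\qquad\Delta_k<-\theta_k\Rightarrow f_{k+1}=0,\tag{T1}$$
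$$f_{k+1}>f_k\Rightarrow\Delta_k\ge\theta_k,\qquad f_{k+1}<f_k\Rightarrow\Delta_k\le-\theta_k.\tag{T2}$$
*All state values and option values are nondecreasing in $k$.*

## 4 The Hard Instance

**Parameters:** Fix $n\ge5$, and let $B_j=4(n-j)+24$ for $0\le j\le n$. Let $m=2^\mu$ be the least power of two with $m\ge5B_0$. Put
$$R=m^2,\qquad M=8R,\qquad K=M/m,\qquad h_j=4R2^j,$$
$$L_j=10m\,4^j\quad(j\le\mu),\qquad L_j=L_{j-1}+2L_\mu\quad(j>\mu),\qquad L=L_n.$$
We write values on a logarithmic scale, which lets us handle discounting exactly:
$$\tau=\frac1{6R2^n},\qquad\langle v\rangle=e^{\tau v},\qquad\omega=\Big\langle-\frac1{LR}\Big\rangle,\qquad p_j=\frac{B_j\tau}{\langle6R2^j\rangle-1}.$$
Since $v\le e^v-1\le2v$ on $[0,1]$,
$$\frac2{R2^j}\le p_j\le\frac{B_j}{6R2^j}<\frac1m.\tag{5}$$

A *module* consists of clock states, rings and signals $y_{j,\sigma}$, where $0\le j\le n+1$ and $\sigma\in\mathbb Z_M$.

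**Clock:** For $0\le s<m$, the state $c_{s,0}$ has constant value $\omega^{-K-1}\langle s-m\rangle$. For $1\le i\le K$, the state $c_{s,i}$ has options
$$Q_0=\omega V(c_{s,i-1}),\qquad Q_1=\omega^{i-K-1}\langle-h_0\rangle V(y_{0,s+(i-1)m}).$$
Put $E_s=\omega V(c_{s,K})$, and read $s$ modulo $m$. Under any policy, $E_s$ is a convex combination of $\langle s-m\rangle$ and the numbers $\langle-h_0\rangle V(y_{0,\sigma})$ with $\sigma\equiv s\pmod m$.

**Rings:** For $0\le j\le n$ and $\sigma\in\mathbb Z_M$, the ring $G_{j,\sigma}$ has *level* $j$ and consists of $m$ *lanes*. Lane $s$ has states $x_{s,1},\dots,x_{s,\ell_s}$. Its length is $\ell_s=L_j$, except that $\ell_{m-1}=L_{\min(j,\mu)}$. Define
$$X_s=V(x_{s,\ell_s}),\qquad U=\langle-2R2^j\rangle V(y_{j+1,\sigma}),\qquad W_s=(1-p_j)X_{s+1}+p_jU.$$
At $x_{s,l}$, option 0 (*exit*) has value $E_s$. Option 1 (*stay*) has value $\omega V(x_{s,l-1})$ if $l\ge2$, and $\omega W_s$ if $l=1$.

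The ring is *intact* if every $x_{s,\ell_s}$ exits with probability one, in which case $X_s=E_s$. It is *closed* if all its states stay with probability one. By linearity, a closed ring has $X_0=\kappa_jU$ for a constant $\kappa_j$.

**Lemma 2. (Ring values)** *Suppose $U>0$ and $0<E_s\le\bar E$ for all $s$. In a closed ring of level $j$, all values lie in $[\langle-2^j\rangle U,U]$. In particular, $\langle-2^j\rangle\le\kappa_j\le1$. Under any policy, $X_0\le\max\{\kappa_jU,\langle2^j\rangle\bar E\}$.*

The proof is in Appendix B.

**Signals:** For $j\le n$, each $\sigma\in\mathbb Z_M$ supplies one option to each of two signals:
$$y_{j,2\sigma}:\ \ \langle-h_j\rangle V(y_{j+1,\sigma}),\qquad\qquad y_{j,2\sigma+1}:\ \ \langle-(2R-1)2^j\rangle\,\kappa_j^{-1}X_0(G_{j,\sigma}).\tag{6}$$
Since $\sigma$ and $\sigma+M/2$ have the same double, every such signal gets exactly two options. We label them arbitrarily. By Lemma 2, the second weight in (6) is at most $\langle-(2R-2)2^j\rangle$.

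The signals $y_{n+1,\sigma}$ with $\sigma\ne0$ have constant value $\frac12$. The *input* of the module is $z=V(y_{n+1,0})$, and its *output* is $o=X_0(G_{n,0})$. Put
$$z^*=\langle h_{n+1}\rangle=e^{4/3},\qquad o^*=\kappa_ne\in[2.71,2.72].$$
If $z=z^*$ and $G_{n,0}$ is closed, then $o=o^*$.

**The full network:** Take $q$ modules, numbered $i=0,\dots,q-1$, and multiply the constant values in module $i$ by $4^{-i}$. When discussing module $i$ we use *local units*, in which values and thresholds are multiplied by $4^i$.

Module 0 has constant input $z^*$. In local units, the input of module $i+1$ is the following function of the output $o$ of module $i$:
$$\phi(o)=\tfrac12+\alpha(o-1),\qquad\alpha=\frac{z^*-1/2}{o^*-1}\in(1,2).$$
Thus $\phi(o^*)=z^*$, and $\phi$ maps $[0.99,1.01]$ into $[0.48,0.52]$.

In the original units this link has weight $\alpha/4$ and a constant of magnitude at most $3/8$, so it satisfies (3). Every other option is either a constant at most $e^{4/3}<4\omega$, or has no constant and total weight at most $\omega$. Hence (3) holds throughout.

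The initial policy $\pi_0$ is $f_0\equiv0$. It gives $E_s=\langle s-m\rangle$ and $o=\langle-m\rangle\ge0.99$, and all network values are positive. They remain positive by Lemma 1.

**How a module works:** This paragraph is intuition only. The module counts $t=0,1,2,\dots$. Let $[t]_s$ be the largest integer at most $t$ that is congruent to $s$ modulo $m$. At count $t$ the clock has $E_s=\langle[t]_s\rangle$. Around a ring, the exit values therefore rise by one unit $m-1$ times and fall by $m-1$ units once.

Setting bit $j$ of the count requires closing a ring of level $j$. Its lanes fill one state at a time, with advantage about $B_j$ units. The lane at the fall is instead emptied, with advantage of order $m$, well above $B_0$. Since $B_j$ decreases in $j$, a threshold low enough to fill this ring also drives all lower levels. They move the clock, and the fall sweeps around the ring before any lane is full.

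## 5 Theoretical Analysis

We first show that fractional switches cannot make a lane fill faster than one state per step. The *front* $F_s$ of lane $s$ is the largest $l$ with $f(x_{s,l})>0$, or $0$ if there is none. Its *drive* is $d_s=\omega W_s-E_s$.

**Lemma 3. (Front dynamics)** *In step $k$ of any run from $\pi_0$, the front $F_s$ increases by at most one, and only if $\theta_k\le d_s$. If $d_s<-\theta_k$, the front becomes $0$.*

The proof is in Appendix C. The central result, proved in Appendix D, is that a module delays its input by exponentially many steps. Put $T=n2^n$ and $\bar\theta=(B_0+2)\tau$.

**Proposition 1. (Delay of a module)** *Consider one module, in local units, during any run from $\pi_0$. Suppose that $z_k\le z^*$ for all $k$, and that for some $k_{\rm in}\in\{0,1,\dots,\infty\}$:*

- *$z_k\le\langle-1\rangle$ for $k<k_{\rm in}$;*
- *$z_{k+1}=z^*$ whenever $k\ge k_{\rm in}$ and $\theta_k\le\bar\theta$.*

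*Then $o_k\le o^*$ for all $k$, and for some possibly infinite $k_{\rm out}\ge k_{\rm in}+T$:*

- *$o_k\le1.01$ for $k<k_{\rm out}$;*
- *$o_{k+1}=o^*$ whenever $k\ge k_{\rm out}$ and $\theta_k\le\bar\theta$.*

Applying this to the modules in order gives the main theorem.

**Theorem 1. (Lower bound for every schedule)** *There is an absolute constant $C$ with the following property. Let $n\ge5$, $q\ge1$, $N\ge2$ and $H\ge Cn^82^n$. The MDP of Section 4 has at most $Cqn^8$ states. For every cost matrix, every $\upsilon$ of full support and every WPO run from $\pi_0$,*
$$\|V^\star-V^{\pi_k}\|_\infty\ge\frac H5\,4^{-\lfloor k/T\rfloor}\qquad\text{for all }0\le k<qT,\quad T=n2^n.\tag{7}$$
*For a suitable $\upsilon$ of full support, every run also satisfies $J^\star-J(\pi_k)\ge\frac H{20}8^{-\lfloor k/T\rfloor}$ for these $k$.*

**Corollary 1. (Iteration complexity)** *For all sufficiently large $H$, all $0<\varepsilon\le H/10$ and all $N\ge2$, there is an MDP with $O(\log^8H\cdot\log(H/\varepsilon))$ states on which every WPO run from $\pi_0$ needs*
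$$\Omega\!\left(\frac{H\log(H/\varepsilon)}{\log^7H}\right)$$
*iterations to reach $\|V^\star-V^{\pi_k}\|_\infty\le\varepsilon$. For $\varepsilon=H/10$, this number is $2^{\Omega(|\mathcal S|^{1/8})}$.*

Song et al. (2023, Lemma 1) show that one SPO step tends to a WPO step as $\lambda\to\infty$. A compactness argument makes this uniform over schedules.

**Corollary 2. (Sinkhorn updates)** *For each MDP in Theorem 1 and each $D$, there is $\bar\lambda<\infty$ such that every SPO run from $\pi_0$ with $\beta_k>0$ and $\lambda_k\ge\bar\lambda$ satisfies (7) with $H/6$ in place of $H/5$.*

Theorem 1 and both corollaries are proved in Appendix E.

**Remark 1.** Let $N=2$. From a deterministic policy, switching the $b$ improvable states of largest advantage is a WPO step: take $\beta_kD_{12}$ equal to the $b$-th largest advantage. Theorem 1 therefore covers Howard's rule, Dantzig's rule, and every adaptive or randomized choice of batch sizes between them.

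**Remark 2.** The number of states must grow with the accuracy. Howard's rule terminates within $|\mathcal S|(N-1)\lceil H\ln H\rceil$ iterations (Scherrer, 2016). For fixed $H$ and $N$, a bound proportional to $\log(1/\varepsilon)$ thus requires $\Omega(\log(1/\varepsilon))$ states.

**Remark 3.** The obstacle is that one multiplier is shared by all states. Fix a deterministic optimal policy $\pi^\star$ of our MDP. Any suboptimal policy has a state $x$ at which $\pi^\star(x)$ has positive advantage. A zero multiplier at $x$ and large multipliers elsewhere switch only $x$. State-dependent multipliers chosen with knowledge of $\pi^\star$ therefore solve the instance in at most $|\mathcal S|$ steps.

## 6 Conclusion

The linear rate of Song et al. (2023) for WPO is optimal up to a polylogarithmic factor, already on MDPs with polylogarithmically many states. No choice of metric, multipliers, radii or mass splitting avoids the lower bound.

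The result uses a particular deterministic initial policy, and it measures size by the number of states rather than by encoding length. We have not optimized the logarithmic exponents. We leave open the case of a uniform initial policy, and that of SPO with a fixed $\lambda$ independent of the instance.

## A Proof of Lemma 1

Written in terms of couplings, the constrained problem in (1) is a feasible and bounded linear program. By duality, each of its solutions solves the penalized problem for some $\beta_k\ge0$.

All visitation frequencies are positive, so the penalized problem separates over states and source actions. As in Song et al. (2023, Theorem 1), an optimal coupling moves the mass of $a_j$ only to maximizers of $Q^{\pi_k}(x,a_i)-\beta_kD_{ij}$.

At a network state, actions $a_1,a_2$ have value at least $\frac12$ and the others have value $0$. The others therefore never receive mass. By (4), properties (T1) and (T2) hold with $\theta_k=8\beta_kD_{12}/H$.

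By (T2), $(f_{k+1}-f_k)\Delta_k\ge0$. Thus the Bellman operator of $f_{k+1}$ maps $V_k$ to a vector at least $V_k$. Iterating this monotone contraction gives $V_{k+1}\ge V_k$. Option values are nondecreasing because the weights are nonnegative. ∎

## B Proof of Lemma 2

In a closed ring, $X_s=\omega^{\ell_s}W_s$ and all values are positive. From $\max_sX_s\le(1-p_j)\max_sX_s+p_jU$ we get $X_s\le U$, and hence $W_s\le U$. For $v=\min_sX_s$ we have $v\ge\omega^L((1-p_j)v+p_jU)$. By (5),
$$\frac Uv\le1+\frac{\omega^{-L}-1}{p_j}\le1+\frac{2\tau}R\cdot\frac{R2^j}2\le\langle2^j\rangle.$$
The other values in lane $s$ lie between $X_s$ and $W_s$. This proves the first claim.

For an arbitrary policy, hold $U$ and the $E_s$ at their actual values. The ring's values are the fixed point of a monotone contraction, so any vector that this map does not increase is an upper bound. If $\langle-2^j\rangle U\ge\bar E$, the values of the closed ring form such a vector, since no exit exceeds them. Otherwise the constant $\langle2^j\rangle\bar E$ does, since it exceeds $U$ and every $E_s$. ∎

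## C Proof of Lemma 3

Drop the index $s$. We prove the lemma together with the invariant that $f(x_l)=1$ for all $l<F$, which holds initially. Under the invariant, $\Delta(x_1)=d$ and
$$\Delta(x_l)=\begin{cases}\omega^lW-E,&l\le F,\\ \omega f(x_F)\Delta(x_F)-(1-\omega)E,&l=F+1\ge2,\\ -(1-\omega)E,&l>F+1.\end{cases}$$
The first expression is strictly decreasing in $l$, and the last is negative. By (T2), states beyond $F+1$ keep $f=0$.

Suppose the front increases. Then $\Delta(x_{F+1})\ge\theta_k\ge0$. If $F=0$, this says $d\ge\theta_k$. If $F\ge1$, the middle formula gives $\Delta(x_F)>\Delta(x_{F+1})$, so $d\ge\Delta(x_l)>\theta_k$ for all $l\le F$. By (T1) these states get $f=1$, and the invariant is preserved.

Suppose instead that the new front $F'$ satisfies $1\le F'\le F$. By (T1), $\Delta(x_{F'})\ge-\theta_k$. Hence $\Delta(x_l)>-\theta_k$ for $l<F'$, and these states keep $f=1$ by (T2). If $F'=0$, the invariant is trivial.

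Finally, let $d<-\theta_k$. Then the front cannot increase, and $\Delta(x_l)\le d<-\theta_k$ for all $l\le F$. By (T1), $F'=0$. ∎

## D Proof of Proposition 1

We establish local estimates for one ring, then upper bounds on all signals, and finally follow a run.

### D.1 Drive estimates

For an integer $t\ge0$, put $u_t=\tau\langle t\rangle$. We say that *the clock is at $t$* if
$$\langle[t-1]_s\rangle\le E_s\le\langle[t]_s\rangle\qquad\text{for all }s.$$
Lane $s$ *leads* if $E_s=\langle m-1\rangle E_{s+1}$.

**Lemma 4.** *Suppose the clock is at $t$, and write $u=u_t$. For a ring of level $j$:*

*(a) If the ring is intact and $U\le\langle t+6R2^j\rangle$, then every drive is at most $(B_j+2)u$, and a leading lane has drive less than $-(B_0+2)u$.*

*(b) If $U\le\langle t-2R2^j\rangle$, then every drive is negative, and a leading lane has drive less than $-(B_0+2)u$.*

*(c) If $U\le\langle t+6R2^j\rangle$ and $X_0>\langle t-1+R\rangle$, then every state of the ring has $\Delta>(B_0+2)u$.*

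*(d) If $U\ge\langle t+(6R-1)2^j\rangle$ and $X_{s+1}\ge E$ for some $0<E\le\langle t\rangle$, then $\omega^lW_s>E+(B_j-2)u$ for all $l\le L$.*

*Proof.* Write $p=p_j$. We have $[t]_{s+1}=[t-1]_s+1$ and $\langle t-m\rangle\le E_s\le\langle t\rangle$. With (5), this gives
$$E_{s+1}-E_s\le u,\qquad p(\langle t\rangle-E_s)\le pmu\le u.\tag{8}$$
For a leading lane, $\langle-m\rangle\ge\frac12$ and $m\ge5B_0$ give
$$E_s-E_{s+1}\ge(m-1)u/2>(2B_0+3)u.\tag{9}$$
By the definition of $p$, the bound $U\le\langle t+6R2^j\rangle$ is equivalent to $p(U-\langle t\rangle)\le B_ju$.

(a) Here $X_{s+1}=E_{s+1}$, so
$$d_s\le W_s-E_s=(E_{s+1}-E_s)+p(U-\langle t\rangle)+p(\langle t\rangle-E_{s+1})\le(E_{s+1}-E_s)+(B_j+1)u.$$
Now apply (8) and (9).

(b) Put $v=6R2^j\tau\le1$. Then
$$p(\langle t\rangle-U)\ge B_ju\,\frac{1-e^{-v/3}}{e^v-1}\ge B_ju\,\frac{v/4}{2v}\ge3u,$$
so $p(E_{s+1}-U)\ge2u$. Writing $\xi=\max_s(X_s-E_s)$, we obtain
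$$W_s-E_s\le(1-p)\xi+(E_{s+1}-E_s)-2u.$$
Induction along a lane gives $X_s\le\max\{E_s,W_s\}$. Thus $\xi>0$ would imply $\xi\le(1-p)\xi-u$, which is impossible. Hence $d_s\le(E_{s+1}-E_s)-2u$, and (8) and (9) apply again.

(c) Suppose $X_s>\langle t\rangle$. A state whose value exceeds its exit value has stay value at least its own value. Moving down lane $s$, we find that every stay value in the lane is at least $X_s$, and that $W_s\ge X_s$. Therefore
$$(1-p)(X_{s+1}-\langle t\rangle)=W_s-\langle t\rangle-p(U-\langle t\rangle)\ge X_s-\langle t\rangle-B_ju.$$
Starting from $X_0-\langle t\rangle>(R-1)u$, induction gives
$$X_s-\langle t\rangle>(R-1-sB_j)u>(B_0+2)u\qquad(0\le s<m),$$
where we used $R\ge5mB_0$. All exit values are at most $\langle t\rangle$, so the claim follows.

(d) We have $\langle6R2^j\rangle-\langle(6R-1)2^j\rangle\le e\tau2^j$. By (5),
$$p(U-\langle t\rangle)\ge(B_j-ep2^j)u\ge(B_j-1)u.$$
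Hence $W_s\ge E+(B_j-1)u$. This lower bound is at most $2\langle t\rangle$, and $\omega^l\ge1-\tau/R$. Multiplying it by $\omega^l$ therefore reduces it by at most $2u/R<u$. ∎

### D.2 Upper bounds on the signals

A *job* is an integer $g$ with $1\le g<2^{n+1}$. Let $\nu(g)$ be the exponent of $2$ in $g$, and put $g^-=g-2^{\nu(g)}$. The job's ring is
$$G(g)=G_{j,\sigma},\qquad j=\nu(g),\quad\sigma=g^-/2^{j+1}\bmod M.$$
The job is *pending at $t$* if $g^-\le t<g$.

Let $b$ be the largest integer with $b\equiv\sigma\pmod M$ and $0\le b2^j\le t$. Put $Y_{j,\sigma}(t)=\langle b2^j+h_j\rangle$, or $Y_{j,\sigma}(t)=0$ if there is no such $b$.

**Lemma 5.** *Fix a time and an integer $-1\le t<2^{n+1}$. Suppose that $z\le\max\{Y_{n+1,0}(t),\langle t\rangle\}$, and that the ring of every job pending at $t$ has $X_0\le\max\{E_0,\langle t+R\rangle\}$. Then*
$$E_s\le\langle[t]_s\rangle,\qquad V(y_{j,\sigma})\le\max\{Y_{j,\sigma}(t),\langle t\rangle\}\tag{10}$$
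*for all $s,j,\sigma$. Moreover, if $Y_{j+1,\sigma}(t)\le\langle t\rangle$, then both options in (6) are at most $\langle t\rangle$.*

*Proof.* Let $\bar E=\max\{\langle t\rangle,\max_sE_s\}$. We show by downward induction on $j$ that $V(y_{j,\sigma})\le\max\{Y_{j,\sigma}(t),\bar E\}$. This holds for $j=n+1$.

Fix $j\le n$ and $\sigma$, and let $b$ be the integer defining $Y_{j+1,\sigma}(t)$, if it exists. The first option in (6) is at most $\max\{\langle-h_j\rangle Y_{j+1,\sigma}(t),\bar E\}$. The first entry of this maximum is either $0$ or $\langle2b\,2^j+h_j\rangle\le Y_{j,2\sigma}(t)$.

For the second option there are two cases.

- If $b$ exists and $(2b+1)2^j>t$, then $G_{j,\sigma}$ is the ring of a pending job. Thus $X_0\le\langle R\rangle\bar E$, and the option is at most $\bar E$.
- Otherwise, Lemma 2 bounds the option by $\max\{\langle-(4R-1)2^j\rangle Y_{j+1,\sigma}(t),\bar E\}$. The first entry is either $0$ or $\langle(2b+1)2^j+h_j\rangle\le Y_{j,2\sigma+1}(t)$.

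This completes the induction.

The description of $E_s$ as a convex combination now gives $E_s\le\max\{\langle[t]_s\rangle,\langle-h_0\rangle\bar E\}$. This forces $\bar E=\langle t\rangle$, and (10) follows because $h_0\ge m$. The last claim follows from the option bounds above with $\bar E=\langle t\rangle$. ∎

### D.3 Following a run

We divide the run into *epochs* $t=0,\dots,2^{n+1}-1$, using times $k_t\le k'_t$. A time is infinite if its defining event never occurs.

- Put $k_0=0$ and $k'_0=k_{\rm in}$.
- For $t\ge1$, let $k'_t$ be the first time $k\ge k_t$ at which $G(t)$ has $X_0>\langle t-1+R\rangle$.
- Put $\Lambda=9m$. Let $k_{t+1}$ be the time just after the $\Lambda$-th step $k\ge k'_t$ with $\theta_k\le(B_0+2)u_t$.

Epoch $t$ consists of a *waiting phase* $[k_t,k'_t)$ and a *carry phase* $[k'_t,k_{t+1})$. The *count* is $t-1$ in the waiting phase and $t$ in the carry phase. A step of epoch $t$ is *admissible* if $\theta_k\le(B_0+2)u_t$. The last step of a finite epoch is admissible.

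We will prove the following invariant.

> **(I)** For every job $g$, the ring $G(g)$ is intact at all finite times in $[k'_{g^-},k_g]$.

Let $k^*$ be the first time at which (I) fails, with $k^*=\infty$ if it never does. In Steps 1–4 we consider only steps taken at times $k<k^*$.

**Step 1: Lemma 5 applies with the current count.** Let time $k<k^*$ lie in epoch $t$. The hypothesis on $z$ follows from the assumptions of the proposition.

A job $g$ pending at the current count has $k\ge k'_{g^-}$. If $g>t$, its ring is intact by (I), so $X_0=E_0$. If $g=t$, we are in the waiting phase, where $X_0\le\langle t-1+R\rangle$ by definition. So the lemma applies. In particular, during epoch $t$ every ring of level $j$ has
$$U\le\langle t+6R2^j\rangle.\tag{11}$$

**Step 2: Each carry phase advances the clock.** We show by induction on $t$ that, after $\Lambda-1$ admissible steps of carry phase $t$ and at all later times,
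$$E_t\ge\langle t\rangle,\qquad V(y_{i,t/2^i})\ge\langle t+h_i\rangle\quad\text{for all }i\le n+1\text{ with }2^i\mid t.\tag{12}$$
By the initial values, the induction hypothesis and Step 1, the clock is at $t$ throughout epoch $t$.

For $t=0$, the first admissible carry step gives $z=z^*$.

For $t\ge1$, put $j=\nu(t)$. Since $2^{j+1}\mid t^-$, the induction hypothesis shows that throughout epoch $t$ the ring $G(t)$ has
$$U\ge\langle t^-+6R2^j\rangle=\langle t+(6R-1)2^j\rangle.\tag{13}$$
By monotonicity, $X_0>\langle t-1+R\rangle$ throughout the carry phase. By (11) and Lemma 4(c), the first admissible carry step closes $G(t)$. From then on, the option that this ring supplies to $y_{j,t/2^j}$ is at least $\langle t+h_j\rangle$.

Now consider the signals $y_{i,t/2^i}$ for $i=j,j-1,\dots,0$, taking $j=n$ if $t=0$. Once the preceding signal has reached its bound in (12), the option supplied by $\sigma=\lfloor t/2^{i+1}\rfloor$ is at least $\langle t+h_i\rangle$. For $i=j$ this was just shown.

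The other option is supplied by $\sigma-M/2$, and
$$Y_{i+1,\sigma-M/2}(t)\le\langle t-4R2^{i+1}+h_{i+1}\rangle=\langle t\rangle.$$
By Lemma 5, that option is at most $\langle t\rangle$. The difference between the options is at least $h_0u_t>(B_0+2)u_t$. The next admissible step therefore selects the better option and establishes (12) for this signal.

Finally, let $s=t\bmod m$, and choose $i_0\in\{1,\dots,K\}$ with $s+(i_0-1)m\equiv t\pmod M$. Rescale the options of $c_{s,i}$ by $\omega^{K+1-i}\le1$. After rescaling, option 0 equals the rescaled value of $c_{s,i-1}$, and option 1 equals $\langle-h_0\rangle V(y_{0,s+(i-1)m})$.

The latter is at least $\langle t\rangle$ for $i=i_0$. By (10) it is at most $\langle t-m\rangle$ for $i\ne i_0$, as is the rescaled value of $c_{s,0}$. Since $\langle t\rangle-\langle t-m\rangle\ge mu_t/2>(B_0+2)u_t$, successive admissible steps pass the larger value through $c_{s,i_0},\dots,c_{s,K}$.

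We have used at most $1+(n+1)+K\le\Lambda-1$ admissible steps. Monotonicity preserves the bounds afterwards, so (12) is proved.

Combining (10) and (12) gives one more fact:

> **(L)** Lane $t-1$ leads throughout waiting phase $t$. Lane $t$ leads at the last step of epoch $t$.

**Step 3: Waiting phases contain few steps with a low threshold.** Let $t\ge1$ and $i=\nu(t)$. We claim that waiting phase $t$ contains at most
$$L_i+L_{\min(i,\mu)}\tag{14}$$
steps with $\theta_k\le(B_i-2)u_t$.

During this phase $E_s=\langle[t-1]_s\rangle$ is constant. The ring $G(t)$ is intact at time $k_t$, so $X_s\ge E_s$ throughout the phase by monotonicity.

For $s\not\equiv t-1$ we have $X_{s+1}\ge E_{s+1}\ge E_s$. By (13) and Lemma 4(d), the state $x_{s,l}$ has $\Delta>(B_i-2)u_t$ whenever $x_{s,1},\dots,x_{s,l-1}$ all stay with probability one. By induction, after $l$ of the counted steps the first $l$ states stay with probability one. By (T2), intervening steps cannot undo this. After $L_i$ counted steps, all lanes other than lane $t-1$ are full.

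Now apply Lemma 4(d) with $E=E_{t-1}$ to $s=t-2,t-3,\dots,t-m$ in turn. Each application gives $X_s=\omega^{\ell_s}W_s\ge E_{t-1}$. In particular, $X_t\ge E_{t-1}$. The preceding argument then fills lane $t-1$ within $\ell_{t-1}$ further counted steps.

This length equals $L_{\min(i,\mu)}$. Indeed, if $i\ge\mu$ then $t-1\equiv m-1$, and if $i<\mu$ then all lanes have length $L_i$.

The ring is now closed. By Lemma 2 and (13),
$$X_0\ge\langle t+(6R-2)2^i\rangle>\langle t-1+R\rangle,$$
so the waiting phase is over.

**Step 4: A job starts with all fronts at zero.** Let $g$ be a job with $k'_{g^-}$ finite and at most $k^*$, and write $G(g)=G_{j,\sigma}$. For counts $\hat t$ with $g^--m-1\le\hat t<g^-$,
$$Y_{j+1,\sigma}(\hat t)\le\langle g^--M2^{j+1}+h_{j+1}\rangle=\langle g^--h_{j+1}\rangle\le\langle\hat t\rangle.$$
By (10), Lemma 4(b) therefore applies to this ring in epochs $\max(0,g^--m),\dots,g^--1$ and in waiting phase $g^-$. By Lemma 3, no front increases during this period.

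If $g^-<m$, the period starts at time $0$, when all fronts are zero. Otherwise, by (L), each lane leads at the last step of one of these $m$ epochs. That step is admissible, so it resets the lane's front to zero. In both cases all fronts of $G(g)$ are zero at time $k'_{g^-}$.

**Step 5: The invariant never fails.** Suppose $k^*<\infty$, and let job $g$ violate (I) at time $k^*$. Put $j=\nu(g)$.

The ring $G(g)$ is intact on $[k'_{g^-},k^*)$. By Lemmas 3 and 4(a), a front can increase in this interval only at a step with $\theta_k\le(B_j+2)u_t$, where $t$ is the current epoch. Such steps are admissible, so there are at most $\Lambda$ of them in each carry phase.

Every waiting phase in the interval has $g^-<t<g$. Hence $\nu(t)<j$ and $B_j+2\le B_{\nu(t)}-2$. So (14) bounds the number of such steps in each waiting phase.

For $i\le\mu$, define
$$S_i=\Lambda+\sum_{t=1}^{2^i-1}\bigl(2L_{\nu(t)}+\Lambda\bigr).$$
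Then $S_0=\Lambda<L_0$ and $S_{i+1}=2S_i+2L_i$. By induction, $S_i<L_i$.

*Case $j\le\mu$.* We have $\nu(t)=\nu(t-g^-)$ for $g^-<t<g$. By Step 4, every front at time $k^*$ is at most $S_j<L_j$. All lanes of this ring have length $L_j$.

*Case $j>\mu$.* By (L) and Lemmas 3 and 4(a), lane $s$ is reset at the last step of every epoch $t\equiv s\pmod m$ in the interval. The steps since its front was last zero therefore lie in at most $m$ consecutive epochs, which have distinct residues modulo $m$.

If $m\nmid t$, then $\nu(t)=\nu(t\bmod m)$. Apart from at most one waiting phase with $m\mid t$, these epochs thus contribute at most $S_\mu<L_\mu$ increases.

By (14), the exceptional waiting phase contributes at most $L_{j-1}+L_\mu$ increases. It contributes none to lane $m-1$, which leads throughout it by (L). Hence, at time $k^*$,
$$F_{m-1}<L_\mu=\ell_{m-1},\qquad F_s<L_{j-1}+2L_\mu=\ell_s\quad(s\ne m-1).$$

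In both cases $G(g)$ is intact at time $k^*$, a contradiction. Thus $k^*=\infty$.

**Step 6: The output.** The output ring $G_{n,0}$ is the ring of job $g=2^n$, for which $g^-=0$. Put $k_{\rm out}=k'_{2^n}$. Every carry phase has at least $\Lambda\ge n$ steps, so $k_{\rm out}\ge k_{\rm in}+T$.

Before $k_{\rm in}$ the ring is intact by Lemmas 3 and 4(b). From $k_{\rm in}$ to $k_{2^n}$ it is intact by (I). Together with (10) and the definition of $k'_{2^n}$, this gives
$$o_k\le\langle2^n+R\rangle=\exp\Big(\frac1{6R}+\frac1{6\cdot2^n}\Big)\le1.01\qquad(k<k_{\rm out}).$$

No job is pending at $2^{n+1}-1$, so Lemma 5 applies with that integer at every time. Thus $E_s\le\langle2^{n+1}\rangle$ always. The output ring has $U\le e$, so Lemma 2 gives $o_k\le\max\{\kappa_ne,\langle3\cdot2^n\rangle\}=o^*$.

Finally, suppose $k\ge k_{\rm out}$ and $\theta_k\le\bar\theta$. Since $\bar\theta\le(B_0+2)u_{2^n}$, the first admissible step of carry phase $2^n$ occurs no later than step $k$. By Step 2 it closes the output ring, with $U=e$. Monotonicity gives $o_{k+1}=o^*$. ∎

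## E Proofs of Theorem 1 and Its Corollaries

*Proof of Theorem 1.* We have $m=O(n)$ and $L\le10(2n+1)m^3=O(n^4)$. A module has at most
$$(n+1)MmL+(n+2)M+m(K+1)=O(n^8)$$
states. Also $1/(1-\omega)\le2LR/\tau=12LR^22^n=O(n^82^n)$. For a suitable $C$, the assumption on $H$ therefore gives $\gamma\ge\omega$, and the MDP is well defined.

Module 0 satisfies the hypotheses of Proposition 1 with $k_{\rm in}=0$. If module $i$ satisfies the conclusions, then module $i+1$ satisfies the hypotheses, with its $k_{\rm in}$ equal to the preceding $k_{\rm out}$. Indeed, $\phi$ is increasing, $\phi(o^*)=z^*$, and $\phi(1.01)\le0.52\le\langle-1\rangle$. Moreover, a threshold that is at most $\bar\theta$ in the units of module $i+1$ is also at most $\bar\theta$ in those of module $i$.

By induction, module $i$ has output at most $1.01$ for all $k<(i+1)T$. The policy that closes the output ring of every module gives each module output $o^*\ge2.71$. Take $i=\lfloor k/T\rfloor$. By (4), at the output state of module $i$,
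$$V^\star-V^{\pi_k}\ge\frac H8\,4^{-i}(2.71-1.01)\ge\frac H5\,4^{-i}.$$
This proves (7).

For the last claim, let $\upsilon$ put mass $2^{-i-2}$ on the output state of module $i$, and spread the remaining mass uniformly over all states. Since $V^\star\ge V^{\pi_k}$ everywhere, $J^\star-J(\pi_k)\ge\frac H{20}8^{-i}$. ∎

*Proof of Corollary 1.* Take the largest $n$ with $Cn^82^n\le H$. Then $n=\Theta(\log H)$ and $T=\Omega(H/\log^7H)$. Take $q=\lceil\log_4(H/(5\varepsilon))\rceil$, which is $\Theta(\log(H/\varepsilon))$. By (7), for all $k<qT$ the gap is at least $\frac H54^{-(q-1)}>\varepsilon$. If $\varepsilon=H/10$, then $q=1$, $|\mathcal S|\le Cn^8$ and $T\ge2^n$. ∎

*Proof of Corollary 2.* Suppose the claim fails. Then there is a sequence of SPO runs with $\min_{k<qT}\lambda_k\to\infty$ that all violate the claimed bound at the same time. Pass to a subsequence along which, for each $k<qT$, the policies, the kernels that move mass between actions, and the multipliers $\beta_k\in[0,\infty]$ converge. Values and advantages converge too, since they are continuous in the policy.

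Suppose the limiting multiplier $\beta$ of a step is finite. Then $\lambda_k/\beta_k\to\infty$, so the limiting kernel sends the mass of $a_j$ only to maximizers of $A^{\pi_k}(x,a_i)-\beta D_{ij}$. This is a WPO step.

If the limiting multiplier is infinite, the limiting kernel is the identity. This is a WPO step for every sufficiently large finite multiplier.

The limiting policies therefore form the beginning of a WPO run. At some time $k<qT$ its gap is at most $\frac H64^{-\lfloor k/T\rfloor}$, which contradicts (7). ∎
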